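\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\BDD}{\textsc{bdd}}
\newcommand{\BDDs}{\textsc{bdd}s}
\newcommand{\Ot}{\widetilde O}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Qed}{\hfill$\square$}

\title{Binary Decision Diagrams:\\ Quasi-Linear Unranking after Precomputation,\\ Quasi-Linear Sampling at Subquadratic Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unranking and Sampling Binary Decision Diagrams}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Once its variables are ordered, a Boolean function has a unique reduced ordered binary decision diagram (\textsc{robdd}). The known uniform generators for \textsc{robdd}s with $n$ decision nodes over $k$ variables rest on an exact enumeration, whose best published cost is $O(kn^4)$ operations on long integers. We encode the diagrams by weighted paths and derive two algorithms using $n\,\mathrm{polylog}(nk)$ bit operations, which is optimal up to the logarithmic factor. The first ranks and unranks for all $n$ and $k$, after a precomputation of $O(n^5\log k)$ arithmetic operations. The second applies when $n\le k^{2-\varepsilon}$, for any fixed $\varepsilon>0$, and needs no precomputation: it returns an exactly uniform \textsc{robdd} within this expected cost. In the same range it yields a randomized approximation of the number of diagrams.
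\end{abstract}

\section{Introduction}

Reduced ordered binary decision diagrams have been a standard representation of Boolean functions since Bryant's work~\cite{Bryant86}, and Knuth~\cite{Knuth11} gives an account of their combinatorics. The diagrams that programs can handle are small. By contrast, almost every function of $k$ variables has a diagram of size $\Theta(2^k/k)$~\cite{GPS04}. Compacting a random truth table, as in the experiments of Newton and Verna~\cite{NV19}, therefore almost never gives a small test instance. The size $n$ must be an input of the generator.

Cl\'ement and Genitrini~\cite{CG20} designed such a generator by grouping the diagrams according to a spanning tree, the spine. Their counting step takes $O(2^{3k^2/2+k}/k)$ arithmetic operations. Each unranking then takes $O(n\,|\mathcal T_{n,k}|)$ operations, where $\mathcal T_{n,k}$ is the set of spines. The closest work to ours is their later decomposition by levels~\cite{CG23}, with journal version~\cite{CG26}. It counts the diagrams with $O(kn^4)$ operations on integers of $O(n\log n)$ bits, and they point out that polynomial-time uniform generation follows. To our knowledge, no quasi-linear bound was known for unranking or for sampling.

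We measure costs in bit operations on a random access machine with fair random bits, and $\Ot$ hides powers of $\log(nk)$. Writing down a diagram already takes $n$ operations. We match this bound, up to logarithms, in two settings.
\begin{itemize}
\item For all $n$ and $k$, ranking and unranking cost $\Ot(n)$ after a precomputation of $O(n^5\log k)$ arithmetic operations (Theorem~\ref{thm:unrank}).
\item For $n\le k^{2-\varepsilon}$ with $\varepsilon>0$ fixed, an exactly uniform diagram is generated at expected cost $\Ot(n)$, \emph{all computations included}. The number of diagrams is estimated within a factor $1\pm\xi$, with probability $3/4$, at expected cost $\Ot(n/\xi^2)$ (Theorem~\ref{thm:sample}).
\end{itemize}
The second is our main result. For diagrams of size linear in $k$, the case put forward in~\cite{CG20}, it lowers the cost of a first sample from $O(n^5)$ operations on long integers to $\Ot(n)$ bit operations. Our subject is generation: we claim no improvement for exact counting, and the precomputation of Theorem~\ref{thm:unrank} is heavier than that of~\cite{CG23} when $k<n$.

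Several ideas are borrowed. Cutting a diagram between two levels comes from~\cite{CG23}. Theorem~\ref{thm:unrank} combines the recursive method~\cite{NW78} with divide-and-conquer arithmetic, used for ranking by Ryabko~\cite{Ryabko}. Tilting followed by rejection is the principle of Boltzmann samplers~\cite{DFLS04}, and guiding a chain by an approximate solution of a Hamilton--Jacobi equation is classical in importance sampling~\cite{DW07}. Bassino and Sportiello~\cite{BS13} obtain exact quasi-linear samplers for other structures from saddle-point estimates and a rarely called slow algorithm. We use such a fallback too.

Section~\ref{sec:paths} encodes the diagrams as weighted paths. Section~\ref{sec:decompo} splits the codes recursively and gives the unranking algorithm. Section~\ref{sec:algo} presents the sampler.

\section{Decision diagrams as weighted paths}\label{sec:paths}

Throughout, $n\ge1$, $k\ge2$, and \BDD\ stands for \textsc{robdd}.

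\begin{definition}[BDD and profile]
A \BDD\ is a directed acyclic graph whose nodes are all reachable from a root. It has two sinks $\bot,\top$ and decision nodes placed on levels $1,\dots,k$, one level per variable. Each decision node has two distinct children, low and high, which are sinks or lie on later levels. Two nodes of a level never have the same ordered pair of children. The \emph{size} is the number of decision nodes. The \emph{profile} $\br=(r_1,\dots,r_k)$ lists the sizes of the levels.
\end{definition}
We put $s_j=r_1+\dots+r_j$ and $\br!=\prod_j r_j!$. Let $Z(\br)$ be the number of \BDDs\ with profile $\br$, and $N(n,k)$ the number of \BDDs\ of size $n$. In~\cite{CG20} the size includes the two sinks and the root must lie on level~$1$. Our unranking and sampling algorithms also handle this requirement.

\smallskip\noindent\textbf{Sweeping a diagram.}
We maintain an ordered list of nodes, initially reduced to the root. For $j=1,\dots,k$, we first remove all nodes of level $j$ from the list. They are present because their parents lie on earlier levels. We then visit them in the order they had in the list. A visit examines the low child and then the high child, and appends each one that is not yet in the list. At the end the list consists of the two sinks.

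Consider a visit that starts with a list of length $a$, follows $i$ visits of the same level, and appends $d$ nodes. The ordered pair of positions of the children can take
\[
v(a,i,2)=1,\qquad v(a,i,1)=2a,\qquad v(a,i,0)=\big(a(a-1)-i\big)_+
\]
values, where $x_+=\max(x,0)$. Indeed, the $i$ forbidden pairs are distinct and involve only positions up to $a$.

\begin{definition}[Code]
A \emph{code} gives, for each level, the set of removed positions and, for each visit, a value $d\in\{0,1,2\}$ and an integer in $[1,v(a,i,d)]$. The length of the list must start at $1$ and end at $2$. A final bit tells which remaining entry is $\top$. Empty levels are not written.
\end{definition}

\begin{proposition}\label{prop:code}
The sweep is a bijection between \BDDs\ of size $n$ and codes with $n$ visits. Both directions cost $\Ot(n)$.
\end{proposition}
\begin{proof}
Given a code, replay it and create a node for each appended entry. The children of a visited node are still in the list, so they become sinks or nodes of later levels. Every node but the root has a parent, and the choice of pairs enforces the two distinctness conditions. This construction inverts the sweep.

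For the cost, store the list in a balanced tree with subtree sizes. Number the ordered pairs of distinct positions by increasing larger entry, then lexicographically, so that those with entries at most $a$ get the numbers $1,\dots,a(a-1)$. A second tree stores the numbers used in the current level. It converts between an unused number and its rank among the unused numbers in $O(\log n)$ steps. \Qed
\end{proof}

Number the visits $t=1,\dots,n$. If visit $t$ belongs to level $j$, it is preceded in that level by $i_t=t-1-s_{j-1}$ visits and followed by $\delta_t=s_j-t$ visits. These two numbers depend only on the profile.

\begin{definition}[Path and weight]
A \emph{path} is a sequence $\bd\in\{0,1,2\}^n$ with sum $n+1$. Its heights are $h_t=1+\sum_{u\le t}(d_u-1)$. Given a profile, put $c_t=h_t-\delta_t$ and
\[
w_t=\ind_{c_t\ge2}\,\big(c_t(c_t-1)-i_t\ind_{d_t=0}\big)_+,\qquad
W_{\br}(\bd)=\prod_{t=1}^n\binom{2}{d_t}w_t .
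\]
\end{definition}

\begin{proposition}\label{prop:weight}
Exactly $W_{\br}(\bd)/\br!$ \BDDs\ have profile $\br$ and append $d_t$ nodes at visit $t$ for every $t$. Hence $Z(\br)=\sum_{\bd}W_{\br}(\bd)/\br!$.
\end{proposition}
\begin{proof}
The list has length $c_t$ after visit $t$, and $a_t=c_t-d_t$ before it. If some $c_t<2$, both numbers vanish. Otherwise, let $m_j$ be the length after level $j$. There are $2\prod_j\binom{m_{j-1}}{r_j}\prod_t v(a_t,i_t,d_t)$ codes. For each of the three values of $d_t$ we have
\[
v(a_t,i_t,d_t)=\binom2{d_t}w_t\,\frac{a_t!}{c_t!}.
\]
Over level $j$, the factors $a_t!/c_t!$ multiply to $(m_{j-1}-r_j)!/m_j!$. Together with $\binom{m_{j-1}}{r_j}$ they give $m_{j-1}!/(r_j!\,m_j!)$. The product over $j$ telescopes, and $2\,m_0!/m_k!=1$. \Qed
\end{proof}
For the profile $(1,2,4,2)$ the formula gives $11160$, as found in~\cite{CG23}.

\section{Recursive decomposition}\label{sec:decompo}

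A rank can have more than $n$ bits, so updating it once per node would take quadratic time. We split the code into halves instead.

\begin{definition}[Fragments]
We use three families of classes. The parameter $s$ is called the \emph{load} of the class.
\begin{itemize}
\item $\mathcal S(m,s)$ contains the $s$-subsets of $\{1,\dots,m\}$.
\item $\mathcal V(i,s,a,a')$ contains the codes of $s$ consecutive visits of a level that follow $i$ visits and take the length of the list from $a$ to $a'$.
\item $\mathcal L(l,s,m,m')$ contains the codes of $l$ consecutive levels, with $s$ visits in all, that take the length from $m$ to $m'$.
\end{itemize}
All lengths, including the intermediate ones, are required to be at most $n+2$.
\end{definition}
The last requirement holds in every complete code. Cutting at the middle gives the following bijections, for $l\ge2$ in the first line, $s\le m$ in the second, $s\ge2$ in the third and $m\ge2$ in the fourth:
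\begin{align*}
\mathcal L(l,s,m,m')&\simeq\textstyle\bigsqcup_{s_1,m_1}\mathcal L(\lfloor l/2\rfloor,s_1,m,m_1)\times\mathcal L(\lceil l/2\rceil,s-s_1,m_1,m'),\\
\mathcal L(1,s,m,m')&\simeq\mathcal S(m,s)\times\mathcal V(0,s,m-s,m'),\\
\mathcal V(i,s,a,a')&\simeq\textstyle\bigsqcup_{a_1}\mathcal V(i,\lfloor s/2\rfloor,a,a_1)\times\mathcal V(i+\lfloor s/2\rfloor,\lceil s/2\rceil,a_1,a'),\\
\mathcal S(m,s)&\simeq\textstyle\bigsqcup_{s_1}\mathcal S(\lfloor m/2\rfloor,s_1)\times\mathcal S(\lceil m/2\rceil,s-s_1).
\end{align*}
A class of load $0$ has at most one element and is never expanded. The other nonempty base cases are $\mathcal S(1,1)$ and $\mathcal V(i,1,a,a')$, the latter being an interval of integers.

\begin{theorem}\label{thm:unrank}
For all $n$ and $k$, after a precomputation of $O(n^5\log k)$ arithmetic operations on integers of $O(n\log(nk))$ bits, the \BDDs\ of size $n$ over $k$ variables can be ranked and unranked in $\Ot(n)$ bit operations in the worst case. The same holds for those whose root lies on level~$1$.
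\end{theorem}
\begin{proof}
Apart from the final bit, the two sets of codes are $\mathcal L(k,n,1,2)$ and $\mathcal L(k-1,n-1,2,2)$. Repeated halving produces $O(\log k)$ values of $l$. So there are $O(n^3\log k)$ classes $\mathcal L$ with $O(n^2)$ terms each, and $O(n^4)$ other classes with $O(n)$ terms each. We store the cardinality of every class and the partial sums of its terms. A class of load $s$ has at most $(nk)^{O(s)}$ elements.

To unrank in a class of load $s\ge1$, find the term by binary search and subtract the preceding partial sum. Divide the result by the cardinality of the second factor. The quotient and the remainder are the ranks in the two factors. With fast integer arithmetic this step costs $\Ot(s)$. Ranking reverses it with one product and one sum.

The recursion has depth $O(\log(nk))$. The loads at a given depth add up to at most $2n$, because only the second bijection duplicates the load and it occurs at most once on a branch. Proposition~\ref{prop:code} completes the proof. \Qed
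\end{proof}

\begin{remark}\label{rem:slow}
We will need two variants. First, split each class $\mathcal L$ according to whether some level has more than $R$ nodes. This lets us count and uniformly sample the \BDDs\ having such a level at expected cost $\Ot(n^{O(1)})$. Second, cut off one level at a time instead of halving $l$. The parameters of the remaining class then determine $j$ and $s_j$, so the extra bit can also record whether some $s_j$ leaves a prescribed interval depending on $j$. This costs $(nk)^{O(1)}$.
\end{remark}

\section{Generating and Approximately Counting Small BDDs}\label{sec:algo}

\begin{theorem}\label{thm:sample}
Fix $\varepsilon>0$. Given $n\le k^{2-\varepsilon}$ with $N(n,k)>0$, one can generate an exactly uniform \BDD\ of size $n$ over $k$ variables in $\Ot(n)$ expected bit operations, without precomputation. The same holds for \BDDs\ whose root lies on level~$1$. Moreover, for $0<\xi<1$, one can estimate $N(n,k)$ within a factor $1\pm\xi$, with probability at least $3/4$, in $\Ot(n/\xi^2)$ expected bit operations.
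\end{theorem}

We draw a profile and then a path, both by rejection. We may assume that $\varepsilon\le1$ and that $n$ is large, since Theorem~\ref{thm:unrank} covers bounded $n$. All implied constants depend only on $\varepsilon$, and $\asymp$ means equality up to constant factors. Put
\[
\rho=n/k,\qquad L=\lceil\log_2n\rceil,\qquad R=\lceil\rho+1\rceil L^4,\qquad B=\lfloor\sqrt n\rfloor .
\]
Since $k\ge n^{1/2+\varepsilon/4}$, we have $R\le n^{1/2-\eta}$ with $\eta=\varepsilon/5$. In particular $RL=o(B)$. A profile is \emph{thin} if all $r_j\le R$.

We write $\Po_\mu(r)=e^{-\mu}\mu^r/r!$. Recall that a Poisson or binomial variable of mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. Besides Chernoff bounds, we use two classical results.
\begin{itemize}
\item \emph{Local limit theorem} (Platonov, see~\cite{Pitman97}). If $S$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $V$, then for every integer $x$,
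$\Pr(S=x)=(2\pi V)^{-1/2}e^{-(x-\mu)^2/(2V)}+O(1/V)$, with an absolute constant.
\item \emph{Dvoretzky--Kiefer--Wolfowitz inequality}~\cite{Massart90}. Take at most $n$ independent identically distributed real points. The probability that the number of points in some half-line $(-\infty,y]$ differs from its mean by more than $x$ is at most $2e^{-2x^2/n}$.
\end{itemize}

\noindent\textbf{Real probabilities.}
We handle them exactly by lazy evaluation, as in~\cite{DZ99}. A trial compares uniform reals with $n^{O(1)}$ thresholds. With one exception, treated in Proposition~\ref{prop:fixed}, these come from $\Ot(n)$ evaluations of elementary functions and sums, products and quotients of positive numbers. In floating-point interval arithmetic with $\beta$ bits, a trial therefore costs $\Ot(n)\beta^{O(1)}$ and leaves a comparison undecided with probability $n^{O(1)}2^{-\beta}$. In that case we double $\beta$ and replay the trial with the same uniform reals. The output law is exact and the expected cost is $\Ot(n)$.

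\subsubsection*{Sampling with a given profile}
A single reference path serves for all thin profiles. For $1\le t\le n$ let $\ell_t=\min(t,n+1-t)$ and
\[
p_t=\cos^2\frac{\pi(t-1)}{2n},\qquad
g_t=1+\sum_{u\le t}(2p_u-1)=\frac32+\frac{\sin(\pi(t-\frac12)/n)}{2\sin(\pi/(2n))}.
\]
Then $\sum_t2p_t=n+1$, $g_t=g_{n+1-t}\asymp\ell_t$ and $p_t(1-p_t)=O(\ell_t^2/n^2)$. With $\logit p=\log\frac p{1-p}$, the addition formulas give
\begin{equation}\label{eq:logit}
\logit p_t-\logit p_{t+1}=2\log\frac{g_t-1}{g_t-2}\qquad(1<t<n).
\end{equation}
Let $I=\{B+1,\dots,n-B\}$. Put $\hat g_t=g_t$ for $t\in I$, and $\hat g_t=\ell_t+1$ otherwise.

\begin{definition}[Penalty]
A profile is \emph{admissible} if it is thin and, for all $j$, satisfies $r_j\le s_{j-1}+1$ and $r_j\le(n-s_j+2)(n-s_j+1)$. In that case we put
\[
\gamma_t=\hat g_t-\delta_t,\qquad \omega_t=\gamma_t(\gamma_t-1)-i_t\ind_{t>n-B},\qquad
\Phi(\br)=\prod_{t=1}^n\frac{\omega_t}{\hat g_t(\hat g_t-1)}.
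\]
For other profiles, $\Phi(\br)=0$.
\end{definition}
The two inequalities hold in every \BDD, since they bound $r_j$ by the largest possible length of the list and by the number of available pairs. For an admissible profile we have $\gamma_t\ge2$, $\omega_t\ge1$ and $0<\Phi(\br)\le1$.

\begin{proposition}\label{prop:fixed}
There are an explicit number $A$, independent of the profile, and a procedure of expected cost $\Ot(n)$ with the following property. Given an admissible profile $\br$ of size $n$, with any number of levels, it returns each \BDD\ of profile $\br$ with probability exactly $\br!/(A\Phi(\br))$, and otherwise fails. Its probability of success is bounded below by a positive constant. Consequently,
\begin{equation}\label{eq:Z}
Z(\br)\asymp A\,\Phi(\br)/\br!\quad\text{for thin }\br,\qquad Z(\br)\le A/\br!\quad\text{for all }\br .
\end{equation}
\end{proposition}
\begin{proof}
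\emph{An upper bound on the weights.}
Every path satisfies $h_t\le\ell_t+1$, since $h_0=1$, $h_n=2$ and the steps lie in $\{-1,0,1\}$. Thus $w_t\le\omega_t$ for $t\le B$. For $t>n-B$ we get $w_t\le\omega_tR^{d_t}$, because $\omega_t+i_t\le R\omega_t$. For $t\in I$, the concavity of $\log(c(c-1))$ gives
\begin{equation}\label{eq:tangent}
w_t\le\omega_t\,e^{\kappa_t(h_t-g_t)},\qquad\kappa_t=\frac1{\gamma_t}+\frac1{\gamma_t-1}.
\end{equation}
Define
\[
\theta_t=\sum_{u\in I,\,u\ge t}\kappa_u-\sum_{u\in I,\,u\ge n/2}\kappa_u+\ind_{t>n-B}\log R .
\]
On a path $\sum_t(d_t-2p_t)=0$, and $\sum_{t>n-B}p_t=O(B/n)$. Therefore
\begin{equation}\label{eq:abel}
\sum_t\theta_t(d_t-2p_t)=\sum_{t\in I}\kappa_t(h_t-g_t)+\sum_{t>n-B}d_t\log R+o(1).
\end{equation}
Let $\logit q_t=\theta_t$, and let $\Q$ be the law of independent binomial variables $d_t$ with parameters $(2,q_t)$. Denote by $H$ the entropy and by $\mathrm{KL}$ the relative entropy of Bernoulli laws. Then
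\begin{equation}\label{eq:tilt}
\prod_t\binom2{d_t}e^{\theta_t(d_t-2p_t)}=\Q(\bd)\prod_te^{2H(p_t)+2\mathrm{KL}(p_t\|q_t)}.
\end{equation}

\emph{The tilted law.}
For $t\in I$, the right side of~\eqref{eq:logit} is $\kappa_t+O(R/\ell_t^2)$. At $t=\lceil n/2\rceil$ we have $\theta_t=0$ and $\logit p_t=O(1/n)$. Summing outwards gives $\theta_t=\logit p_t+O(R/\ell_t)$ on $I$. Outside $I$ the value of $\theta_t$ is constant on each side. We obtain
\[
\begin{array}{ll}
q_t-p_t=O(R\ell_t/n^2),\quad \mathrm{KL}(p_t\|q_t)=O(R^2/n^2)&\quad(t\in I),\\[2pt]
1-q_t\asymp1/n,\quad 1-p_t=O(1/n)&\quad(t\le B),\\[2pt]
q_t\asymp R/n,\quad p_t=O(1/n)&\quad(t>n-B).
\end{array}
\]
Here we used $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. The same inequality now gives $\sum_t\mathrm{KL}(p_t\|q_t)=O(R^2/n+BR/n)=o(1)$.

Under $\Q$, the sum of the $d_t$ has mean $n+1+O(R)$ and variance $\asymp n$. Let $\Sigma$ be the event that it equals $n+1$. The local limit theorem gives $\Q(\Sigma)\asymp n^{-1/2}$. Put
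\[
A=C\,n^{-1/2}\prod_t\hat g_t(\hat g_t-1)\,e^{2H(p_t)} .
\]
If the constant $C$ is large enough, the bounds on $w_t$ together with~\eqref{eq:abel} and~\eqref{eq:tilt} show that every path satisfies
\[
\alpha(\bd):=\frac{W_{\br}(\bd)}{A\,\Phi(\br)\,\Q(\bd\mid\Sigma)}\le1 .
\]
The procedure draws $\bd$ from $\Q(\cdot\mid\Sigma)$, keeps it with probability $\alpha(\bd)$, and fills in the rest of the code uniformly. By Proposition~\ref{prop:weight}, each \BDD\ has the announced probability.

\emph{The probability of success.}
The sums of the $d_t$ over $t\le n/2$ and over $t>n/2$ both have variance $\asymp n$, so their point probabilities are $O(n^{-1/2})$. Conditioning on $\Sigma$ thus multiplies the probability of any event concerning only one half by $O(1)$.

On $\Sigma$, write $h_t-g_t$ as $\sum_{u\le t}(d_u-2p_u)$ if $t\le n/2$, and as $-\sum_{u>t}(d_u-2p_u)$ otherwise. Under $\Q$ this sum has mean $O(1+R\ell_t^2/n^2)$ and variance $O(1+\ell_t^3/n^2)$. Since $R^2\le n$, its second moment is $O(1+\ell_t^3/n^2)$. Hence
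\[
Y=\sum_{t\in I}(h_t-g_t)^2/\ell_t^2
\]
has conditional expectation $O(1)$. With conditional probability $1-O(BR/n)$ we also have $d_t=2$ for all $t\le B$ and $d_t=0$ for all $t>n-B$. So, with conditional probability at least $1/2$, these equalities hold and $Y=O(1)$.

On this event $w_t=\omega_t$ outside $I$. Let $t\in I$ and $x=|h_t-g_t|$. The increments of $h-g$ are at most $2$ in absolute value. Thus $x\le2\ell_t$, and the deviation is at least $x/2$ on the $\lceil x/4\rceil$ indices starting from $t$ towards the middle. It follows that $x^3=O(Y\ell_t^2)$, and so $c_t=\gamma_t(1+o(1))$. By Taylor's formula,~\eqref{eq:tangent} loses only a factor $\exp O((x^2+R)/\ell_t^2)$, where $R$ accounts for $i_t$. The total loss is $\exp O(Y+R/B)=O(1)$, so $\alpha(\bd)\asymp1$.

\emph{The cost.}
To draw from $\Q(\cdot\mid\Sigma)$, place the $d_t$ at the leaves of a balanced binary tree. Compute the law of the sum below each vertex by fast polynomial multiplication, with absolute error $2^{-\beta}$. This costs $\Ot(n)\beta^{O(1)}$. Then split the total $n+1$ from the root downwards. If a vertex receives a sum of $\Q$-probability $z$, its thresholds are known within $n^{O(1)}2^{-\beta}/z$. It receives this sum with probability at most $z/\Q(\Sigma)$. An undecided comparison therefore still has probability $n^{O(1)}2^{-\beta}$, and lazy evaluation applies.

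Finally, the probability of success is $Z(\br)\,\br!/(A\Phi(\br))$, which proves the first part of~\eqref{eq:Z}. The profile with $n$ levels of size one has $\Phi=1$ and maximizes every $w_t$. This proves the second part. \Qed
\end{proof}

\subsubsection*{The outer levels}
It remains to draw a profile with weight $\Phi(\br)/\br!$. A multinomial proposal is inefficient when levels are large, because the first and last levels are strongly constrained. We generate the two outer thirds of the profile by Markov chains.

In this subsection we assume $k\le nL^2$, so that $\rho\ge L^{-2}$ and $kR=\Ot(n)$. Put
\[
J=\lfloor k/3\rfloor,\qquad D=\max_{J\le j\le k-J}|s_j-j\rho|,\qquad
\sigma(s)=\frac n\pi\sin\frac{\pi s}n,\qquad\zeta(s)=\frac1{\sigma(s)}-\frac1s ,
\]
with $\zeta(0)=0$. On $[0,3n/4]$ we have $0\le\zeta(s)=O(s/n^2)$ and $\zeta'(s)=O(n^{-2})$. Call level $j$ \emph{central} if $J<j\le k-J$. If $D\le n/20$, then $s_J$ and $n-s_{k-J}$ lie in $[n/4,2n/5]$. Define
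\[
\tau_1(s,r)=\prod_{i=0}^{r-1}\frac{(s+1-i)_+}{s+1+i},\qquad
\tau_2(s,r)=\prod_{i=0}^{r-1}\frac{((s+2)(s+1)-i)_+}{(s+2+i)(s+1+i)},
\]
and, for $m\in\{1,2\}$, $0\le s\le n/2$ and $0\le r\le R$,
\[
K_m(s,r)=\Po_\rho(r)\,\tau_m(s,r)\,e^{-r(r-1)\zeta(s)}\le\Po_\rho(r).
\]

\begin{proposition}\label{prop:factor}
For thin profiles with $D\le n/20$, the weight $\Phi(\br)\prod_j\Po_\rho(r_j)$ is, up to constant factors,
\[
\prod_{j\le J}K_1(s_{j-1},r_j)\prod_{j\text{ central}}\Po_\rho(r_j)\,e^{-r_j(r_j-1)/\sigma(s_{j-1})}\prod_{j>k-J}K_2(n-s_j,r_j).
\]
\end{proposition}
\begin{proof}
Both quantities vanish unless $\br$ is admissible. The factor of $\Phi$ at $t\in I$ is $\exp f_t(1/g_t)$, where
\[
f_t(y)=\log(1-\delta_ty)+\log\Big(1-\frac{\delta_ty}{1-y}\Big),\qquad f_t'(y)=-2\delta_t\big(1+O(Ry)\big)
\]
for $y=O(1/B)$. On a central level, $f_t(1/g_t)=-2\delta_t/\sigma(t)+O(R^2/n^2)$.

For the other levels, the formula for $g_t$ gives $\ell_t+1-g_t=\ell_t-\sigma(\ell_t)+O(\ell_t^2/n^2)$. Hence $1/g_t=1/(\ell_t+1)+\zeta(\ell_t)+O(n^{-2})$, and
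\[
f_t(1/g_t)=f_t\big(1/(\ell_t+1)\big)-2\delta_t\zeta(\ell_t)+O(R^2/n^2).
\]
Once $\hat g_t$ is replaced by $\ell_t+1$, the factors of one of the first $J$ levels multiply to $\tau_1$. Those of one of the last $J$ levels multiply to $\tau_2$, provided $i_t$ is subtracted for $t\in I$ as well. This subtraction changes the logarithm of the whole product by $O(\sum_{t\in I}R/\ell_t^2)=o(1)$.

Over a level of size $r$ we have $\sum_t2\delta_t=r(r-1)$, and the relevant function, $\zeta$ or $1/\sigma$, varies by $O(R/n^2)$. The remaining errors add up to $O(R^2/n)=o(1)$. \Qed
\end{proof}

We now drop the index $m$ and turn $K$ into an almost stochastic kernel. Put $\chi(s)=R/s^2+1/n$, and note that $\int_B^n\chi=O(1)$.

\begin{proposition}\label{prop:gauge}
There are a constant $C_0$ and a rational polynomial $U$ with $U(0)=0$, both independent of $n$ and $k$, with the following property. For $s\ge B$ define
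\[
b(s)=\exp\int_B^s\big(U(\rho/x)+\rho\zeta(x)-C_0\chi(x)\big)\,dx,\qquad P(s,r)=K(s,r)\frac{b(s+r)}{b(s)} .
\]
For $B\le s\le n/2$, the mass $M(s)=\sum_{r\le R}P(s,r)$ satisfies $1-O(\rho\chi(s))\le M(s)\le1$. The law $P(s,\cdot)/M(s)$ has mean $\rho\,(1+O(R/s+1/B))$ and variance $O(\rho)$.
\end{proposition}
\begin{proof}
Let $\phi(y)=\log\frac{1+y}{1-y}$ for $\tau_1$ and $\phi(y)=2\log(1+y)$ for $\tau_2$. In both cases $\phi(y)=2y+O(y^2)$ and, for $r\le R$,
\[
\log\tau(s,r)=-\sum_{i<r}\phi(i/s)+O(r^2/s^2)=-\int_0^r\phi(x/s)\,dx+\frac rs+O(r^2/s^2).
\]

\emph{Choice of $U$.}
Let $\nu=\lceil1/\eta\rceil$, $U(y)=u_1y+\dots+u_\nu y^\nu$ and
\[
F(y,v)=\int_0^v\Big(U\Big(\frac y{1+yx}\Big)-\phi(yx)\Big)dx .
\]
Since $F(0,\cdot)=0$, the implicit function theorem gives an analytic solution $v_*(y)=1+O(y)$ of $\log v=\partial_vF(y,v)$. Put
\[
G(y)=F(y,v_*)-v_*\log v_*+v_*-1,
\]
so that $G(0)=0$. This expression is stationary in $v_*$, hence
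\[
\frac{\partial G}{\partial u_i}=\int_0^{v_*}\Big(\frac y{1+yx}\Big)^idx=y^i+O(y^{i+1}).
\]
Changing $u_i$ thus shifts the coefficient of $y^i$ in $G$ by the same amount, and leaves the lower coefficients unchanged. We choose $u_1,\dots,u_\nu$ in turn so that $G(y)=O(y^{\nu+1})$. All Taylor coefficients involved are rational.

\emph{Comparison with a Poisson law.}
Take first $C_0=0$. Let $y=\rho/s$ and $\mu=\rho v_*(y)=\rho+O(\rho^2/s)$. As $y=O(n^{-\eta})$, we have $G(y)=O(1/n)$. The integrals of $U$ and $\phi$ contribute $\rho F(y,r/\rho)$ to $\log P(s,r)$. For $0\le v\le R/\rho$ we have $\partial_v^2F=-2y(1+O(R/s))$, so that
\[
\rho F(y,r/\rho)=\rho F(y,v_*)+(r-\mu)\log v_*-\frac{(r-\mu)^2}s\big(1+O(R/s)\big).
\]
The first two terms turn $\Po_\rho(r)$ into $\Po_\mu(r)e^{\rho G(y)}$. The integral of $\rho\zeta$ contributes $\rho r\zeta(s)+O(\rho/n)$. Therefore $P(s,r)=\Po_\mu(r)e^{X(r)}$, with
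\[
X(r)=\frac{r-(r-\mu)^2}s+\zeta(s)\,r(\rho+1-r)+O\Big(\frac{R\,((r-\mu)^2+r)}{s^2}+\frac\rho n\Big).
\]
In particular $X\le1$.

We take expectations under $\Po_\mu$, restricted to $r\le R$. The restriction changes the moments below by $O(2^{-R})=o(\rho/n)$. The first term of $X$ has mean $0$ and second moment $2\mu^2/s^2$. The second has mean $\zeta(s)\mu(\rho-\mu)=O(\rho^3/n^2)$ and second moment $O(\zeta(s)^2R^2(\rho+\rho^4/s^2))$, and both are $O(\rho/n)$. The third has mean and second moment $O(\rho\chi(s))$. Thus
\[
\E X=O(\rho\chi(s)),\qquad\E X^2=O(\rho\chi(s)).
\]

Now restore $C_0$. This subtracts $(1+o(1))C_0r\chi(s)$ from $X$ and lowers its mean by $(1+o(1))C_0\rho\chi(s)$. Since $R\chi(s)=o(1)$, the new second moment is at most twice the old one plus $o(\rho\chi(s))$. For $X\le1$ we have $e^X=1+X+O(X^2)$, so a large enough $C_0$ gives both bounds on $M(s)$.

By the Cauchy--Schwarz inequality, $\E[(r-\mu)(e^X-1)]=O(\rho\sqrt{\chi(s)})$. Since $\sqrt{\chi(s)}\le R/s+1/B$, this gives the mean. The variance follows from $\E[(r-\mu)^2e^X]\le e\mu$. \Qed
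\end{proof}

Below $B$ no expansion is needed. For $s=B-1,\dots,0$ we compute
\[
b(s)=\frac1{1-e^{-\rho}}\sum_{r=1}^RK(s,r)\,b(s+r)>0,
\]
which takes $O(BR)=O(n)$ operations. With the same definitions of $P$ and $M$, we get $M(s)=1$ for $s<B$.

\begin{definition}[Outer chain]
The \emph{outer chain} starts at $S_0=0$ and moves from $s$ to $s+r$ with probability $P(s,r)/M(s)$. It stops at the first time $J'$ at which it has made $J$ steps or exceeds $n/2$. We put $\Pi=\prod_{j<J'}M(S_j)\le1$.
\end{definition}
The integral defining $b$ is elementary, and $\tau(s,r)$ is computed incrementally in $r$. A step thus takes $O(R)$ operations, and the whole chain takes $\Ot(n)$.

\begin{proposition}\label{prop:chain}
\begin{itemize}
\item[(i)] $b(0)\ge e^{-O(R/L)}$, and $b(s)\le e^{O(R/L)}$ for $s\le n/2$.
\item[(ii)] $\E\exp\big(|S_{J'}-J'\rho|/B\big)=O(1)$.
\item[(iii)] $\E\log(1/\Pi)=O(1)$.
\end{itemize}
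\end{proposition}
\begin{proof}
(i) For $s\ge B$, the definition gives $|\log b(s)|=O((\rho+1)L)$. For $s<B$, the number $b(s)$ is a sum over the walks from $s$, stopped when they reach $[B,\infty)$. Each walk contributes the product of its weights $K$ times the value of $b$ at its end. Since $K\le\Po_\rho$, the upper bound follows.

For the lower bound, let $R_0=R/L^2$. Start with steps $r=\min(s+1,R_0)$ until $s\ge4R_0$. These are $O(L)$ steps of total length $O(R_0)$, each with $K(s,r)\ge e^{-\rho}n^{-O(r)}$. Their total weight is at least $e^{-O(R_0L)}$. Continue with arbitrary steps $r\le R_0$. Now $K(s,r)\ge\Po_\rho(r)e^{-O(R_0r/s)}$, and these exponentials multiply to at least $e^{-O(R_0L)}$. A Poisson walk makes a step larger than $R_0$ before it stops with probability at most $B\,2^{-R_0}/(1-e^{-\rho})=o(1)$. This proves~(i).

(ii) Let $T$ be the time at which the chain, run without the limit of $J$ steps, first reaches $[B,\infty)$. If $j\rho\ge3B$, then (i) and Chernoff's bound give
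\[
\Pr(T>j)\le\frac{\max_{s<B}b(s)}{b(0)}\sum_{s<B}\Po_{j\rho}(s)\le e^{-j\rho/4}.
\]
Thus $\E e^{\rho T/B}=O(1)$. Up to time $T$ we have $|S_j-j\rho|\le B+R+\rho T$.

Suppose that $T<J$. We claim that, for either sign and a large constant $C_1$,
\[
\exp\Big(\pm\frac{S_j-j\rho}B-C_1\frac RB\log S_j-C_1\frac{j\rho}n\Big)
\]
is a supermartingale between times $T$ and $J'$. A step $r$ from $s$ increases the exponent by at most $\lambda r\mp\rho/B-C_1\rho/n$, where $\lambda=\pm1/B-C_1R/(2Bs)$. As $|\lambda|\le2/B\le1/R$, we have $\log\E e^{\lambda r}\le\lambda\E r+O(\lambda^2\operatorname{Var}r)$. By Proposition~\ref{prop:gauge}, the logarithm of the expected growth factor is at most
\[
O\Big(\frac{\rho R}{Bs}+\frac\rho n\Big)-C_1\frac{\rho R}{4Bs}-C_1\frac\rho n\le0 .
\]
This proves the claim. The two terms containing $C_1$ in the supermartingale stay bounded. Optional stopping, conditionally on the first $T$ steps, now gives~(ii).

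(iii) For $S_j\ge B$ we have $\log(1/M(S_j))=O(\rho\chi(S_j))$, and the next step has mean at least $\rho/2$. So $\E\log(1/\Pi)$ is at most a constant times $\E\sum_{T\le j<J'}(S_{j+1}-S_j)\chi(S_j)$. This sum is always $O(\int_B^n\chi)=O(1)$. \Qed
\end{proof}

\subsubsection*{Drawing the profile}
We return to arbitrary $k$ with $n\le k^{2-\varepsilon}$. The \emph{proposal} produces a profile $\br$ with a probability denoted by $\PP(\br)$, as follows.
\begin{itemize}
\item If $k>nL^2$, assign $n$ nodes to independent uniform levels. In this case a profile is \emph{regular} if it is thin.
\item If $k\le nL^2$, run two independent outer chains, for $K_1$ and $K_2$, and fail if one of them exceeds $n/2$. Their steps are $r_1,\dots,r_J$ and $r_k,\dots,r_{k-J+1}$ respectively. Assign the remaining $n'$ nodes to independent uniform central levels. In this case a profile is \emph{regular} if it is thin and $D\le n/R$.
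\end{itemize}
Drawing $\br$ and evaluating $\PP(\br)$ and $\Phi(\br)$ take $\Ot(n)$ operations. A \BDD\ is regular if its profile is.

\begin{proposition}\label{prop:profile}
There is a number $\Gamma$, computed with $\Ot(n)$ operations, such that:
\begin{itemize}
\item[(i)] $\Phi(\br)/\br!\le\Gamma\,\PP(\br)$ for every regular profile;
\item[(ii)] $\sum_{\br\text{ regular}}\Phi(\br)/\br!\asymp\Gamma$;
\item[(iii)] the proportion of irregular \BDDs\ is at most $2^{-L^2}$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{The case $k>nL^2$.}
Take $\Gamma=k^n/n!$, so that $\Gamma\,\PP(\br)=1/\br!$ and (i) holds. Realize the levels as $\lceil kx_1\rceil,\dots,\lceil kx_n\rceil$, where $x_1<\dots<x_n$ are sorted uniform points of $[0,1]$. If $\delta_t\ge i$, then $x_{t+i}-x_t\le1/k$, and this spacing has the law of $x_i$. Hence $\E\delta_t\le\sum_i\Pr(x_i\le1/k)=\rho$. Likewise $\E i_t\le\rho$.

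Every thin profile satisfies $1-\Phi(\br)=O(\sum_t(\delta_t+i_t)/\ell_t)$. This is clear if it is admissible, and otherwise one term of the sum is at least $1$. The profile fails to be thin with probability at most $k\rho^R/R!\le n/R!$. Thus $\E\Phi=1-O(\rho L+n/R!)=1-o(1)$, which gives~(ii). By~\eqref{eq:Z}, the irregular proportion is $O(n/R!)$, which gives~(iii).

\emph{The case $k\le nL^2$.}
Let $V(\br)=\Phi(\br)\prod_j\Po_\rho(r_j)=e^{-n}\rho^n\,\Phi(\br)/\br!$ and $\bar n=(k-2J)\rho$. Given $n'$, the central levels have probability $\prod\Po_\rho(r_j)/\Po_{\bar n}(n')$. Along each chain the ratios of $b$ telescope. For admissible $\br$ with $D\le n/20$, Proposition~\ref{prop:factor} therefore gives
\[
\frac{V(\br)}{\PP(\br)}\asymp\Pi_1\Pi_2\,\frac{b_1(0)\,b_2(0)}{b_1(s_J)\,b_2(n-s_{k-J})}\,\Po_{\bar n}(n')\,\exp\Big(-\sum_j\frac{r_j(r_j-1)}{\sigma(s_{j-1})}\Big).
\]
Here and below, sums over $j$ run over the central levels.

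Replacing the arguments $s_J$ and $n-s_{k-J}$ by $J\rho$ changes the logarithm by $O(1+\rho D/n)$. In the exponent, write
\[
r(r-1)=(r-\rho)^2+2\rho(r-\rho)+\rho^2-r .
\]
On $[n/4,3n/4]$ we have $1/\sigma\asymp1/n$ and $(1/\sigma)'=O(n^{-2})$. The partial sums of $r_j-\rho$ are bounded by $2D$, so summation by parts shows that the second term contributes $O(\rho D/n)$. In the third, replacing $s_{j-1}$ by $(j-1)\rho$ costs $O(k\rho^2D/n^2)=O(\rho D/n)$. The fourth contributes $O(1)$. Thus
\begin{equation}\label{eq:ratio}
\frac{V(\br)}{\PP(\br)}=\Lambda\,\Pi_1\Pi_2\,\sqrt n\,\Po_{\bar n}(n')\,\exp\Big(-\sum_j\frac{(r_j-\rho)^2}{\sigma(s_{j-1})}+O\Big(1+\frac{\rho D}n\Big)\Big),
\end{equation}
where, by Proposition~\ref{prop:chain}(i),
\[
\Lambda:=\frac{b_1(0)\,b_2(0)}{\sqrt n\;b_1(J\rho)\,b_2(J\rho)}\exp\Big(-\sum_j\frac{\rho^2}{\sigma((j-1)\rho)}\Big)\ge e^{-O(R/L)}.
\]
We have $\sqrt n\,\Po_{\bar n}(n')=O(1)$, and $\rho D\le n$ for regular profiles. So (i) holds with $\Gamma=C\Lambda e^n\rho^{-n}$ for a large constant $C$.

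By Proposition~\ref{prop:chain}(ii), the proposal fails with probability $o(1)$. Otherwise $D$ is at most the sum of the final deviations of the two chains and of the largest deviation of the central partial sums from their conditional means. The same proposition and the Dvoretzky--Kiefer--Wolfowitz inequality give
\begin{equation}\label{eq:D}
\sum_{\br}\PP(\br)\,e^{D/B}=O(1).
\end{equation}
Given $n'$, the mean of $\sum_j(r_j-\rho)^2$ is at most $n+(n'-\bar n)^2$, and $|n'-\bar n|\le2D$. Some central level exceeds $R$ with probability at most $k2^{-R}$. We apply Markov's inequality to these bounds and to Proposition~\ref{prop:chain}(iii). With probability at least $1/2$, the proposal yields a thin profile with
\[
D=O(B),\qquad\textstyle\sum_j(r_j-\rho)^2=O(n),\qquad\Pi_1\Pi_2\asymp1 .
\]
Such a profile is regular, and it is admissible because the chains only make steps with $K>0$. For it, the right side of~\eqref{eq:ratio} is $\asymp\Lambda$. This proves~(ii).

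For (iii), we use~\eqref{eq:Z} and count \BDDs\ in units of $Ae^n\rho^{-n}$. The regular ones amount to $\asymp\Lambda$. Since $\rho/n=o(1/B)$, relations~\eqref{eq:ratio} and~\eqref{eq:D} show that the thin profiles with $n/R<D\le n/20$ contribute
\[
O(\Lambda)\sum_{\br:\,D>n/R}\PP(\br)\,e^{D/(2B)}=O\big(\Lambda e^{-n/(2RB)}\big)=O\big(\Lambda e^{-n^\eta/2}\big).
\]
Any other irregular profile contributes at most $\Po_\rho(r_1)\cdots\Po_\rho(r_k)$. The total is at most the probability that $k$ independent Poisson variables include one above $R$ or have $D>n/20$. This is at most $k2^{-R}+ke^{-\Omega(n)}\le\Lambda e^{-R/2}$. Since $R\ge L^4$, (iii) follows. \Qed
\end{proof}

\subsubsection*{The sampler and its complexity}
By Remark~\ref{rem:slow}, there is an integer constant $C_2$ such that we can count all \BDDs, count the irregular ones and sample the latter uniformly, at expected cost $\Ot(n^{C_2})$. The first variant applies when $k>nL^2$, and the second when $k\le nL^2$.

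\begin{algorithm}[htb]
\caption{Uniform generation for large $n\le k^{2-\varepsilon}$.}\label{algo:sample}
\begin{algorithmic}
\Function{trial}{$n,k$}
\State draw $\br$ from the proposal, and fail if it fails or if $\br$ is irregular
\State continue with probability $\Phi(\br)/(\br!\,\Gamma\,\PP(\br))$, and otherwise fail
\State \Return the result of the procedure of Proposition~\ref{prop:fixed} for $\br$
\EndFunction
\Function{sample}{$n,k$}
\If{a coin of probability $n^{-C_2}$ succeeds}
\State compute the exact proportion $z$ of irregular \BDDs
\State with probability $zn^{C_2}$, \Return a uniform irregular \BDD
\EndIf
\State repeat \Call{trial}{$n,k$} until it succeeds, and \Return its result
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:sample}]
By Propositions~\ref{prop:fixed} and~\ref{prop:profile}(i), a trial of Algorithm~\ref{algo:sample} returns each regular \BDD\ with probability
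\[
\PP(\br)\cdot\frac{\Phi(\br)}{\br!\,\Gamma\,\PP(\br)}\cdot\frac{\br!}{A\,\Phi(\br)}=\frac1{A\Gamma}.
\]
Its probability of success is $(1-z)N(n,k)/(A\Gamma)$, which is $\asymp1$ by~\eqref{eq:Z} and Proposition~\ref{prop:profile}(ii). Part (iii) of that proposition gives $zn^{C_2}\le1$. The algorithm thus returns a uniform irregular \BDD\ with probability exactly $z$, and a uniform regular one otherwise. Its output is uniform. The first branch contributes $n^{-C_2}\Ot(n^{C_2})$ to the expected cost, and the trials contribute $\Ot(n)$ by Wald's identity.

Suppose that the root must lie on level $1$. Draw a uniform \BDD, let $l$ be its number of nonempty levels, and accept it with probability $l/\min(n,k)$. Then move these levels, in order, to a uniform $l$-subset of $\{1,\dots,k\}$ containing $1$. The result is uniform because $l\binom kl=k\binom{k-1}{l-1}$. A regular \BDD\ has $l\ge n/R$, so $O(L^4)$ attempts suffice on average.

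To estimate $N(n,k)$, run $O(\xi^{-2})$ trials and multiply the frequency of success by $A\Gamma$. If $\xi\ge4\cdot2^{-L^2}$, then $z\le\xi/4$ and Chebyshev's inequality gives the claim. For smaller $\xi$, the exact count of Section~\ref{sec:decompo} costs $\Ot(\xi^{-2})$. \Qed
\end{proof}

\smallskip
\emph{We leave open whether the precomputation can be avoided for all sizes. Our sampler does not cover $n\ge k^2$: the proof uses levels much smaller than $\sqrt n$, both to work with a single reference path and to tabulate the first steps of the outer chains in linear time. For larger sizes, we obtain quasi-linear generation only after the precomputation of Theorem~\ref{thm:unrank}.}

\end{document}
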